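# Strongest Counter Abstractions with Cross-Process Arithmetic and Quorums over Unbounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghilardi and Pagani proved that a parameterized system has a computable strongest counter abstraction when it is specified with one universal process quantifier and counts only finite-valued data. We extend their theorem to process prefixes ∃\*∀\*, integer arrays of any dimension, and linear arithmetic between entries of different processes. We also admit quorum tests that depend on the quantified processes, provided that the tested sets form a chain, or that they are laminar and the threshold is at least a fixed fraction of the system size. One of two conditions is required. Either universal process variables are never tested for equality with each other, or the arrays tied to counters are used one process at a time, apart from order comparisons on one of them. Both conditions imply a more general criterion, which we prove decidable. Counterexamples show that several natural relaxations fail.

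## 1 Introduction

A counter abstraction replaces a system of arbitrarily many processes by finitely many integer variables. The result can be given to a model checker for linear arithmetic, and any safety property proved for it holds for the original system. One therefore wants the most precise abstraction that the chosen counters allow.

Ghilardi and Pagani [1, Theorem 1] compute this abstraction by eliminating array variables. Their specifications are disjunctions of formulae $\forall i\,\phi(i)$, where all arrays are unary and counting terms inspect only finite-valued data. This excludes three common kinds of statement:

- two processes hold different tickets, or the delays $d(i,j)$ satisfy the triangle inequality;
- more than $2\mathtt N/3$ processes hold the same value as $i$, where values are unbounded;
- processes receive distinct names from a range whose size is given by a counter.

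Other elimination results allow richer counting with one process variable at a time [3], or several universal variables over finite-valued relations [4]. Our Theorem 1 covers all three kinds of statement together, under the restrictions of Section 3.1. It contains the theorem of [1] as a special case. We prove computability only, and give neither a complexity bound nor an implementation.

### 1.1 A four-step elimination

With several universal variables, the entries of an array can no longer be chosen independently for each process. We proceed as follows.

1. Quorum tests are replaced by inclusions involving boundedly many auxiliary sets. What remains is a universal formula, called the *core*.
2. We compute the parameter values for which a universal system of integer constraints has arbitrarily large solutions.
3. We use this to describe all ordered populations of processes on which the core can be satisfied.
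4. We express in Presburger arithmetic that such a population fits the values allowed by the counters.

Section 2 recalls the framework, and Section 3 states and proves the theorem. Section 4 works through an example, Section 5 gives the counterexamples, and Section 6 discusses related work.

## 2 System Specifications and Counter Abstractions

We use the framework of [1], with arrays of higher dimension added. The sorts are:

- $\mathbb Z$, with linear arithmetic, congruences modulo numerals, and parameters;
- a finite nonempty sort $\mathtt{Proc}$, with equality only, whose cardinality is the parameter $\mathtt N$;
- enumerated sorts, including the truth values.

An *array-id* of dimension $d\geq1$ is a variable for a function on $\mathtt{Proc}^d$. It is *arithmetic* or *enumerated* according to its value sort. A term $a(i_1,\dots,i_d)$ is an *entry*. We write $[n]=\{1,\dots,n\}$.

**Definition 1.** A *system specification* $\mathcal S$ has variables $\mathbf v=\mathbf v_0\mathbf v_1$, where $\mathbf v_0$ are integer variables (the *counters*) and $\mathbf v_1$ are array-ids. It has an invariant $\Phi(\mathbf v)$, an initial condition $\iota(\mathbf v)$ and a transition formula $\tau(\mathbf v,\mathbf v')$, with $\iota\models\Phi$ and $\Phi\wedge\tau\models\Phi(\mathbf v')$.

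A *counter abstraction* of $\mathcal S$ is a specification $(\Phi_0,\iota_0,\tau_0)$ made of Presburger formulae in the counters and parameters, such that
$$\Phi\models\Phi_0,\qquad \iota\models\iota_0,\qquad \Phi\wedge\tau\models\tau_0 .$$
It is the *strongest* one if its three formulae entail the corresponding formulae of every counter abstraction.

The strongest abstraction in this sense is also strongest in the simulation order of [1]. We omit the observable propositions, since abstraction leaves them unchanged.

The *projection* of a formula is obtained by quantifying all its array-ids existentially. The first half of the next statement is Proposition 2 of [1].

**Proposition 1.** *If the projections of $\Phi$, $\iota$ and $\Phi\wedge\tau$ are Presburger definable, they form the strongest counter abstraction. Conversely, if $\Phi=\tau=\top$ and a strongest abstraction exists, its initial condition defines the projection of $\iota$.*

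*Proof.* The projections inherit the two entailments required of a specification. An array-free formula follows from a formula exactly when it follows from its projection, so they are strongest. For the converse, take a tuple of counter and parameter values outside the projection of $\iota$. The formula excluding just that tuple is the initial condition of a counter abstraction. Hence the strongest one excludes it too. ∎

## 3 Counter Abstractions for Several Process Quantifiers

### 3.1 The fragment

We consider formulae
$$\exists\underline y\;\exists\underline e\;\forall\underline i\;\phi, \tag{1}$$
where $\underline y$ are integer variables, $\underline e,\underline i$ are process variables, and $\phi$ is a *body*. Bodies are defined recursively as Boolean combinations of the following atoms:

- equalities between process variables;
- equalities between enumerated entries or constants;
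- *arithmetic atoms*: linear equations, inequalities and congruences in arithmetic entries, integer variables, parameters and *counting terms* $\sharp\{k\mid\psi(k)\}$, where $\psi$ is a body whose free process variables are among $k,\underline e$;
- *quorum atoms* $\sharp\{k\mid\psi(k,\underline j)\}\geq t$, where the body $\psi$ has further free process variables $\underline j$, and $t$ is a linear term in integer variables, parameters and counting terms.

A family of sets is *laminar* if any two members are disjoint or comparable under inclusion.

**Definition 2.** Formula (1), given together with an integer $q\geq1$, is *admissible* if the following holds for each of its quorum atoms. Whenever $\forall\underline i\,\phi$ is true, the sets $\{k\mid\psi(k,\underline j)\}$, as $\underline j$ varies, either form a chain, or form a laminar family and $\mathtt N\leq qt$.

A formula without quorum atoms is always admissible. The condition $V(k)\leq W(j)$ gives a chain. The condition $V(k)=W(j)$ gives a laminar family, and so does "the log of $k$ extends the log of $j$", with the prefix relation stored in a Boolean array. Laminarity is a universal statement about $\psi$, so admissibility can also be enforced by adding conjuncts to $\phi$.

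We next classify arithmetic atoms. Let $L$ be a set of unary arithmetic array-ids with a distinguished member $r$, the *key*. Primed and unprimed array-ids count as different. The *global terms* are the integer variables, the parameters, the counting terms, and the entries $a(e)$ with $a\in L$ and $e\in\underline e$. An arithmetic atom is:

- *local* if, outside its global terms, it contains only entries $a(i)$ with $a\in L$, all at the same $i$ (possibly none);
- a *key comparison* if it is $r(i)\leq r(j)$;
- a *cross atom* if it is not local and, outside its global terms, contains no array-id of $L$.

We read $r(i)=r(j)$ and $r(i)<r(j)$ as Boolean combinations of key comparisons. The pair $(L,r)$ is a *layout* of (1) if every arithmetic atom, at every depth, is of one of the three kinds. Every formula has the *trivial layout*, in which $L$ consists of one unused array-id.

**Definition 3.** Formula (1) is *separated* if it has a layout in which no cross atom contains a global term. It is *anonymous* if every equality between process variables has a member of $\underline e$ on at least one side.

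A separated formula may use process equality freely, and any linear arithmetic among the arrays outside $L$. An anonymous formula has no restriction on its arithmetic atoms.

**Theorem 1.** *Suppose that $\Phi$, $\iota$ and $\Phi\wedge\tau$ are given as disjunctions of admissible formulae, each of them separated or anonymous. Then $\mathcal S$ has a strongest counter abstraction, and it can be computed.*

The formulae of [1, Theorem 1] and their conjunctions are admissible, separated and anonymous. The rest of this section proves Theorem 1.

### 3.2 Removing quorum atoms and counting terms

**Lemma 1.** *Let $\mathcal F$ be a family of subsets of $\mathtt{Proc}$. Suppose that $\mathcal F$ is a chain, or that it is laminar and $\mathtt N\leq qt$. Then there are sets $B_1,\dots,B_q$ and $C_1,\dots,C_{2q+1}$ such that, for every $S\in\mathcal F$:*

- *if $|S|\geq t$, then $S\supseteq B_p$ for some $p$ with $|B_p|\geq t$;*
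- *if $|S|<t$, then $S\subseteq C_p$ for some $p$ with $|C_p|<t$.*

*Proof.* For a chain, take the least member of size at least $t$ and the greatest member of size below $t$, when they exist.

In the laminar case $t\geq1$. The minimal members among those of size at least $t$ are pairwise disjoint, so there are at most $q$ of them. They serve as the $B_p$. The maximal members among those of size below $t$ are also pairwise disjoint. Merge two of them as long as their union has size below $t$. If $h$ sets remain, any two have total size at least $t$, so $\lfloor h/2\rfloor t\leq\mathtt N\leq qt$ and $h\leq2q+1$. They serve as the $C_p$. Pad both lists with empty sets. ∎

A *core* with colours $1,\dots,m$ is a formula $\forall i_1\cdots\forall i_\kappa\,\chi$, with $\kappa\geq1$. Here $\chi$ is a Boolean combination of process equalities, tests "$i$ has colour $s$", comparisons $i\trianglelefteq j$, and Presburger atoms in arithmetic entries and integer variables $\underline z$.

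A *profile* is a word $u_1\cdots u_l$ over the alphabet $\mathbb N^m$. It describes a set of processes arranged in $l$ layers, where layer $h$ has $u_h(s)$ processes of colour $s$. We put $i\trianglelefteq j$ if the layer of $i$ is not later than that of $j$.

Let $D(\underline z)$ be the set of profiles on whose processes the arrays can be chosen to satisfy the core. Profiles with no processes belong to $D(\underline z)$. In this definition the values $\underline z$ are unrelated to the number of processes, even when $\mathtt N$ is among them.

**Lemma 2.** *From an admissible formula and a layout one can compute a core and Presburger formulae $\beta(\underline n,\underline z)$ and $\lambda_s(x,\underline z)$, for $s\in[m]$, with the following property. The projection of the formula is obtained by existentially quantifying $\underline n$ and some of the $\underline z$ in the conjunction of $\beta$ with the condition*

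> $(*)$ *there are integers $x_1<\dots<x_l$ and a profile $u_1\cdots u_l\in D(\underline z)$ such that $\sum_hu_h=\underline n$, and $\lambda_s(x_h,\underline z)$ holds whenever $u_h(s)>0$.*

*If the layout witnesses separation, $\underline z$ does not occur in the core. If the formula is anonymous and the layout is trivial, the core contains neither process equalities nor $\trianglelefteq$.*

*Proof.* We make four transformations. The first two start from the innermost subexpressions.

(i) For a quorum atom $\sharp\{k\mid\psi(k,\underline j)\}\geq t$, introduce Boolean arrays $B_1,\dots,B_q,C_1,\dots,C_{2q+1}$ and an enumerated array $g(\underline j)$ with values $\mathtt b_p,\mathtt c_p$. Add, universally quantified over $k,\underline j$, the conjuncts
$$\begin{aligned}
g(\underline j)=\mathtt b_p&\;\to\;\sharp B_p\geq t\wedge(B_p(k)\to\psi(k,\underline j)),\\
g(\underline j)=\mathtt c_p&\;\to\;\sharp C_p< t\wedge(\psi(k,\underline j)\to C_p(k)).
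\end{aligned}$$
They make the quorum atom equivalent to $\bigvee_p g(\underline j)=\mathtt b_p$, and we replace it by this disjunction. By Lemma 1, every model of the original formula expands to a model of the new conjuncts.

(ii) Replace each counting term $\sharp\{k\mid\psi(k)\}$ by a fresh integer variable $y$. Add a Boolean array $P$, the conjunct $\forall k\,(P(k)\leftrightarrow\psi(k))$, and the side condition $\sharp P=y$.

(iii) For each $e\in\underline e$, introduce a Boolean array $X_e$ with side condition $\sharp X_e=1$. Replace each equality $j=e$ by $X_e(j)$. Replace each $a(e)$ with $a\in L$ by a fresh integer variable $y$, adding $\forall j\,(X_e(j)\to a(j)=y)$. Then replace the quantifier $\exists e$ by $\forall e\,(X_e(e)\to\cdots)$.

(iv) Replace each local atom $\eta(i)$ by $P_\eta(i)$, where $P_\eta$ is a fresh Boolean array. If the atom has no process variable, use any universal variable. A colour is a truth assignment to all the $P_\eta$ and all the arrays in side conditions. Let $\lambda_s(x,\underline z)$ say that there exist values of the entries $a(i)$, $a\in L$, with $r(i)=x$, that give each $\eta$ the truth value prescribed by $s$.

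Let $\underline z$ list all integer variables and parameters. Let $\beta$ state $\underline n\geq0$, $\mathtt N=\sum_sn_s$, and the side conditions, with each cardinality written as a sum of some $n_s$.

To obtain the core from the remaining universal formula, express the arrays that make up a colour by colour tests. Write $i\trianglelefteq j$ for $r(i)\leq r(j)$. Code the other enumerated arrays as integer arrays bounded by numerals.

A model yields $(*)$ by grouping the processes according to their key value. Conversely, given $(*)$, set $r=x_h$ on layer $h$. The other arrays of $L$ occur only in local atoms, so the $\lambda_s$ supply their values separately for each process.

All arithmetic atoms added in (i)–(iii) are local, and (iii) removes every process equality of an anonymous formula. This gives the last two assertions. ∎

### 3.3 Arbitrarily large integer solutions

A *pattern* is a quantifier-free Presburger formula $\theta$ in integer variables $\underline z$ and entries $f(i_{p_1},\dots,i_{p_d})$, where $1\leq p_1<\dots<p_d\leq\kappa$. Dimension $d=0$ is allowed. A *solution* on a linearly ordered set assigns values to the entries at increasing tuples so that $\theta$ holds for all $i_1<\dots<i_\kappa$.

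Let $U_\theta(\underline z)$ mean that $\theta$ has an integer solution on $[n]$ for every $n$.

**Proposition 2.** *A Presburger formula for $U_\theta$ can be computed from $\theta$.*

We first simplify $\theta$. Colour each increasing $\kappa$-tuple of a solution by a disjunct that it satisfies. Ramsey's theorem then shows that $U_{\theta\vee\theta'}$ is equivalent to $U_\theta\vee U_{\theta'}$. Negated atoms are disjunctions of atoms, and a congruence becomes an equation once a fresh array of dimension $\kappa$ holds the quotient. So we may assume
$$\theta=\bigwedge_{p\in J}\ \ell_p\geq b_p(\underline z), \tag{2}$$
where each $\ell_p$ is a homogeneous linear form in the entries, with integer coefficients.

Take the ordered set $\mathbb Q$ as index set. An *instance* is a pair $c=(p,\underline i)$, with $p\in J$ and $\underline i$ an increasing $\kappa$-tuple. We write $\ell_c$ for the corresponding form. The group $G=\mathrm{Aut}(\mathbb Q,<)$ acts on entries and on instances. The pointwise stabilizer $G_S$ of a finite set $S$ has finitely many orbits on each.

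**Lemma 3.** *Consider equations $\ell_d=\gamma_d$, where $d$ ranges over a $G_S$-invariant set of instances and the reals $\gamma_d$ are constant on orbits. If the equations have a real solution $\mu$, they have a $G_S$-invariant real solution.*

*Proof.* Identify the entries in each orbit. This gives a finite system with integer coefficients and one equation for each orbit $O$ of instances. Suppose it is unsolvable. Then there are integers $y_O$ that combine its left sides to zero, while $\sum y_O\gamma_O\neq0$. After multiplying $\mu$ and all $\gamma_d$ by one real number, we have $\sum y_O\gamma_O=1/2$.

Let $K=\sum|y_O|\,\|\ell_O\|_1$, where the norm is the sum of the absolute coefficients of any instance in $O$. Divide $[0,1)$ into $M>2K$ equal intervals. Colour each entry $x$ by the interval containing the fractional part of $\mu(x)$.

Apply the product Ramsey theorem [8] successively to the orbits of entries. It gives a finite $I\supseteq S$, with $\kappa$ points in each interval of $\mathbb Q\setminus S$, over which entries in the same orbit have the same colour.

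Every $O$ has an instance over $I$. Adding these equations with weights $y_O$ gives $\sum_xn_x\mu(x)=1/2$. The integers $n_x$ sum to zero on each orbit, and $\sum|n_x|\leq K$. Hence the left side is within $K/M<1/2$ of an integer, a contradiction. ∎

Given $E\subseteq J$, call an instance $(p,\underline i)$ *tight* if $p\in E$, and *loose* otherwise. A *certificate for $E$* consists of:

- a $G$-invariant total preorder $\preceq$ on the loose instances, with strict part $\prec$ and equivalence $\sim$;
- for each loose $c$, an assignment $\mu_c$ of reals to entries, with $\mu_{\pi c}(\pi x)=\mu_c(x)$ for all $\pi\in G$.

These must satisfy
$$\ell_d(\mu_c)=0\ \text{ if $d$ is tight or }d\prec c,\qquad\quad \ell_d(\mu_c)>0\ \text{ if }d\sim c. \tag{3}$$

The existence of a certificate is decidable. There are finitely many invariant binary relations on instances, and the preorder axioms can be checked on $3\kappa$ points. For each preorder, (3) is a finite homogeneous rational system, with one unknown for each orbit of pairs $(c,x)$. If it is solvable, it has an integer solution.

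*Proof of Proposition 2.* Let $\bar\ell_p(\underline x)$ result from $\ell_p$ by replacing all entries of each array $f$ by one variable $x_f$. We claim that $U_\theta(\underline z)$ is equivalent to
$$\bigvee_{E\text{ has a certificate}}\ \exists\underline x\ \bigwedge_{p\in E}\bar\ell_p(\underline x)\geq b_p(\underline z). \tag{4}$$

Suppose that (4) holds with $E$, $\underline x$ and an integer certificate. Number the $\sim$-classes of loose instances over $[n]$ increasingly from 1, and let $h(c)$ be the number of the class of $c$. Regard $\underline x$ as a family of constant arrays. For a positive integer $T$ put
$$g=\underline x+\sum_{c\text{ loose over }[n]}T^{h(c)}\mu_c .$$
By (3), $g$ satisfies the tight inequalities. For loose $d$, the value $\ell_d(g)$ is a polynomial in $T$ of degree $h(d)\geq1$, with leading coefficient $\sum_{c\sim d}\ell_d(\mu_c)>0$. So $g$ is a solution on $[n]$ when $T$ is large.

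Conversely, assume $U_\theta(\underline z)$. By Ramsey's theorem and compactness, there is an *indiscernible* solution $g$ on $\mathbb Q$, with values in an elementary extension $\mathbb Z^*$ of $(\mathbb Z,+,<)$. This means that the truth of each Presburger formula in its entries is $G$-invariant.

Let $E$ consist of the $p$ for which $\ell_{(p,\underline i)}(g)$ is a standard integer. That integer $v_p\geq b_p(\underline z)$ does not depend on $\underline i$. For every modulus, each array has a constant residue. Hence the finite system $\bar\ell_p(\underline x)=v_p$, $p\in E$, is solvable modulo every positive integer. By the Smith normal form it is solvable over $\mathbb Z$.

It remains to build a certificate. For loose $c$, the element $v_c=\ell_c(g)$ is positive and infinite. Put $d\preceq c$ if $v_d\leq nv_c$ for some $n\in\mathbb N$. This is an invariant total preorder.

Fix a loose $c=(p,\underline i)$, and let $S$ be the set of its indices. On the subgroup of elements bounded in absolute value by a multiple of $v_c$, define
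$$\sigma(v)=\sup\{a/b\mid a,b\in\mathbb Z,\ b>0,\ av_c\leq bv\}.$$
This is the standard part of $v/v_c$, and it is a homomorphism to $\mathbb R$. Since $\mathbb R$ is divisible, it extends to a group homomorphism on $\mathbb Z^*$. The assignment $\sigma\circ g$ solves the equations
$$\ell_d=0\quad(d\text{ tight}),\qquad\ell_d=\sigma(v_d)\quad(d\preceq c).$$
This system is $G_S$-invariant by indiscernibility. Moreover, $\sigma(v_d)$ is zero for $d\prec c$ and positive for $d\sim c$. Lemma 3 therefore gives a $G_S$-invariant $\mu_c$ satisfying (3).

Do this for one instance of each $p\notin E$, and transport the result by $G$. The transport is well defined because $G_S$ is the stabilizer of $c$. ∎

### 3.4 Computing the sets of profiles

Order profiles by embedding: $w\leq w'$ if $w$ is dominated, letter by letter, by a subsequence of $w'$. Each $D(\underline z)$ is downward closed, since a universal formula stays true when processes are deleted.

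We use the following standard facts [6]. This order is a well partial order, by the lemmas of Dickson and Higman. Every downward closed set is a finite union of *ideals*, that is, of nonempty directed downward closed sets. The ideals are exactly the concatenations $A_1\cdots A_H$ of factors
$$({\downarrow}\alpha)^?\qquad\text{or}\qquad({\downarrow}\alpha_1\cup\dots\cup{\downarrow}\alpha_p)^*. \tag{5}$$
Here the $\alpha$'s belong to $(\mathbb N\cup\{\omega\})^m$, the set ${\downarrow}\alpha$ consists of the letters below $\alpha$, and $?$ means "at most one letter". From a finite union of ideals one can compute the finitely many minimal words of its complement.

Let $\alpha[n]$ be $\alpha$ with $\omega$ replaced by $n$. For an ideal $I$, form the word $w^I_n$ by replacing its factors (5) by $\alpha[n]$ and $(\alpha_1[n]\cdots\alpha_p[n])^n$ respectively. These words increase with $n$, and their downward closure is $I$.

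**Lemma 4.** *Given a core and an ideal $I$, one can compute a pattern $\theta_I$ that, for $n\geq2\kappa$, has a solution on $[n]$ exactly when $w_n^I\in D(\underline z)$. Consequently, for each finite union of ideals $D$, one can compute a Presburger formula $\Delta_D(\underline z)$ expressing $D(\underline z)=D$.*

*Proof.* Name each process of $w^I_n$ by a *role* and at most two numbers from $[n]$. One number gives the repetition, if the factor is starred. The other distinguishes the processes of a coordinate equal to $\omega$. The role records the factor, the vector, the colour and, for a finite coordinate, which of its processes is meant.

The set of roles is finite and independent of $n$. Colours, equality and $\trianglelefteq$ depend only on the roles and on the relative order of the numbers.

Rename an entry $f(p_1,\dots,p_d)$ as $f_\pi(\underline j)$. Here $\underline j$ lists the numbers occurring in $p_1,\dots,p_d$ increasingly, and $\pi$ records the roles and the position of each number in $\underline j$. This renaming is injective and uses finitely many array-ids.

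Let $\theta_I$ be the conjunction of all instances of $\chi$ over $w^I_{2\kappa}$, with the numbers $1,\dots,2\kappa$ read as index variables. Every instance of $\chi$ over $w^I_n$ involves at most $2\kappa$ numbers, so $\theta_I$ is as required.

Thus $U_{\theta_I}(\underline z)$ expresses $I\subseteq D(\underline z)$. Taking for $I$ the downward closure of one word $w$ expresses $w\in D(\underline z)$. Finally, $D(\underline z)=D$ holds exactly when $D(\underline z)$ contains every ideal listed in $D$ and no minimal word outside $D$. Apply Proposition 2. ∎

Call a core *uniform* if only finitely many different sets $D(\underline z)$ occur as $\underline z$ varies.

**Theorem 2.** *It is decidable whether a core is uniform. If the core obtained from an admissible formula and a layout is uniform, a Presburger formula for the projection can be computed.*

*Proof.* **Decidability.** Run two searches in parallel.

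The first looks for finite unions of ideals $D_1,\dots,D_p$ such that $\bigvee_j\Delta_{D_j}$ is valid. It succeeds exactly when the core is uniform.

The second looks for an ideal $I$ such that
$$\text{for every $n$ there is $\underline z$ with }\ w_n^I\in D(\underline z)\ \text{ and }\ I\not\subseteq D(\underline z). \tag{6}$$
To test (6), put $\neg U_{\theta_I}(\underline z)$ in quantifier-free form and conjoin it with $\theta_I$. Regard $\underline z$ as arrays of dimension 0, and apply Proposition 2.

If (6) holds, the core is not uniform. Otherwise one of the sets in (6) would contain $w_n^I$ for infinitely many $n$, and hence all of $I$.

Conversely, suppose the core is not uniform. A downward closed set is determined by the minimal words outside it, so infinitely many words are minimal outside some $D(\underline z)$. Since the order is a well partial order, they include a chain $v_1<v_2<\cdots$, with $v_j$ minimal outside $D(\underline z_j)$. Its downward closure $I$ is an ideal. Each $w_n^I$ lies below some $v_j$, and so belongs to $D(\underline z_{j+1})$, which omits $v_{j+1}\in I$. Hence (6) holds, and exactly one search succeeds.

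**The projection.** Let $D_1,\dots,D_p$ be the output of the first search. Write $(*)_I$ for condition $(*)$ with an ideal $I$ in place of $D(\underline z)$. Then $(*)$ is the disjunction of the conditions $\Delta_{D_j}\wedge(*)_I$, over all $j$ and all ideals $I$ listed in $D_j$. By Lemma 2 it suffices to express $(*)_I$, for $I=A_1\cdots A_H$.

For $T\subseteq[m]$, let $X_T$ be the set of integers $x$ with $\{s\mid\lambda_s(x,\underline z)\}=T$. We claim that $(*)_I$ holds exactly when there are integers $b_0\leq\dots\leq b_H$ and $y_{h,T,\alpha}\geq0$, with $\alpha$ ranging over the vectors of $A_h$, such that:

- (a) $\sum_\alpha y_{h,T,\alpha}\leq|X_T\cap[b_{h-1},b_h)|$ for all $h,T$;
- (b) $\sum_Ty_{h,T,\alpha}\leq1$ whenever $A_h=({\downarrow}\alpha)^?$;
- (c) $0\leq n_s\leq\sum_{h,\alpha,\,T\ni s}\alpha(s)\,y_{h,T,\alpha}$ for all $s$.

In (c) we set $\omega\cdot0=0$, and $\omega\cdot y=\omega$ for $y>0$.

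Given a witness for $(*)_I$, split its word according to the factors. Choose the $b_h$ so that the key values of factor $h$ lie in $[b_{h-1},b_h)$. Assign each letter to a vector $\alpha$ of its factor that dominates it. Let $y_{h,T,\alpha}$ count the letters of factor $h$ that are assigned to $\alpha$ and have key value in $X_T$. Such a letter vanishes outside $T$, so (a)–(c) hold.

Conversely, (a) lets us choose $y_{h,T,\alpha}$ values in $X_T\cap[b_{h-1},b_h)$ for each triple, all distinct. Place at each value a letter below $\alpha$ that vanishes outside $T$. The coordinates can be chosen independently, so by (c) the letters can be made to sum to $\underline n$. By (b), the resulting word lies in $I$.

Conditions (b) and (c) are Presburger, since the $\alpha(s)$ are constants. For (a) we use Schweikardt's theorem [5]: given a Presburger formula $\varphi(x,\underline z)$, one can compute a Presburger formula saying that exactly $y$ integers $x$ satisfy $\varphi$. ∎

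*Proof of Theorem 1.* Projection commutes with disjunction. By Proposition 1 and Theorem 2, it suffices to show that each disjunct has a uniform core.

For a separated formula, $D(\underline z)$ does not depend on $\underline z$, by Lemma 2.

For an anonymous formula, use the trivial layout. Suppose that the same colours occur in $w$ and $w'$, and that $w\in D(\underline z)$. Choose a colour-preserving map $h$ from the processes of $w'$ to those of $w$. Define arrays on $w'$ by giving $f(p_1,\dots,p_d)$ the value of $f(hp_1,\dots,hp_d)$. The core mentions neither process equality nor $\trianglelefteq$, so these arrays satisfy it. Thus $D(\underline z)$ is determined by a family of subsets of $[m]$, and there are finitely many such families. ∎

## 4 An Example

Consider one round of voting on unbounded integer proposals $V(i)$. A process accepts if at least $t$ processes share its proposal. The distinct proposals are assigned, in order, to distinct slots among $z$ available ones. A process that does not accept picks a fresh proposal above all the current ones.

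The parameters satisfy $t\geq2$ and $\mathtt N\leq3t$. We take $\Phi=\top$ and one counter $y=\sharp\{k\mid A(k)\}$. The transition is the conjunction of the parameter conditions, the definitions of $y$ and $y'$, and
$$\forall i\,\forall j\left[\begin{aligned}
&\big(A'(i)\leftrightarrow\sharp\{k\mid V(k)=V(i)\}\geq t\big)\\
&\wedge\ 0\leq r'(i)<z\ \wedge\ \big(V(i)\leq V(j)\leftrightarrow r'(i)\leq r'(j)\big)\\
&\wedge\ \big(A'(i)\to V'(i)=V(i)\big)\\
&\wedge\ \big(\neg A'(i)\to V'(i)>V(j)\wedge(V'(i)=V'(j)\to i=j)\big)
\end{aligned}\right].$$

This formula is admissible with $q=3$ and separated with $L=\{r'\}$. Its projection can be found by hand. It is the conjunction of the parameter conditions, $0\leq y,y'\leq\mathtt N$, and
$$\bigvee_{p=0}^{6}\Big(\mathtt N-y'\leq p(t-1)\ \wedge\ \big((y'=0\wedge p\leq z)\vee(y'\geq t\wedge p+1\leq z)\big)\Big).$$
Indeed, the accepting processes can share one slot. The others fit into $p$ slots exactly when $\mathtt N-y'\leq p(t-1)$, and fresh proposals always exist.

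The last inequality is not linear when $p$ is a variable. It becomes a finite disjunction because $\mathtt N\leq3t\leq6(t-1)$. This is the role of the threshold bound in Definition 2.

## 5 Limits of the Method

**Proposition 3.** *A strongest counter abstraction may fail to exist after any one of the following relaxations of Theorem 1:*

1. *allowing separated formulae to have two keys, or to have global terms in cross atoms;*
2. *allowing $r(j)=r(i)+1$ as a key comparison;*
3. *dropping the bound $\mathtt N\leq qt$ for laminar families;*
4. *dropping laminarity while keeping that bound.*

*If the process prefix $\exists\forall\exists$ is allowed, no algorithm computes the strongest abstraction, even when it is promised to exist.*

*Proof.* Take $\Phi=\tau=\top$. In cases 1–4, the initial condition is $z\geq1$ together with the following.

1. Require $0\leq a(i),b(i)<z$, and that distinct processes have distinct pairs $(a(i),b(i))$. The projection is $\mathtt N\leq z^2$.

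2. Require $r$ to be injective with values in $[0,\mathtt N)$, and identify each process with its key. For Boolean arrays $M$ and $P$, require
$$M(0,z),\quad M(x,x')\to M(x+1,x'+1),\quad P(0),\quad P(x)\wedge M(x,x')\to P(x'),\quad\neg P(\mathtt N-1),$$
whenever the arguments are in range. These conditions are universal. The least $P$ allowed by the first four consists of the multiples of $z$. So the projection is $z\nmid\mathtt N-1$.

3. Require $\sharp\{k\mid V(k)=V(i)\}=z$ for all $i$. The projection is $z\mid\mathtt N$.

4. Require $2\,\sharp P=\mathtt N$, and $\sharp\{k\mid P(k)\vee V(k)=V(i)\}=\sharp P+z$ for every $i$ outside $P$. The two thresholds expressing this equality exceed $\mathtt N/2$. The projection is $2z\mid\mathtt N$.

Each projection, together with addition and order, defines a function of quadratic growth. In cases 2–4, use the least common multiple of $z$ and $z+1$. Presburger definable functions grow at most linearly, so Proposition 1 excludes a strongest abstraction.

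For the last assertion, let each process store a configuration of a deterministic two-counter machine, together with a step number. Require that some process holds the initial configuration. Require also that, for every process holding a non-halting configuration, some process holds its successor. This uses neither process equality nor global terms.

If the machine halts after visiting $h$ configurations, the projection is $\mathtt N\geq h$. Otherwise it is false. A strongest abstraction exists in both cases, and computing it would decide halting. ∎

## 6 Conclusions

Strongest counter abstractions are computable for admissible ∃\*∀\* specifications that are separated or anonymous. They are computable more generally when the cores are uniform, and uniformity is decidable. The procedure enumerates ideals and is not meant to be efficient. Bounds on its cost, and fragments suitable for implementation, remain to be found.

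We close with the nearest earlier work and the ideas taken from it.

The framework comes from Ghilardi and Pagani [1], as does the elimination of local arrays in Lemma 2(iv). Their later paper [2] develops further elimination procedures, including ones for two-dimensional arrays used row by row. Alberti, Ghilardi and Pagani [3] treat flat counting constraints, and already use Schweikardt's theorem. To our knowledge, these results do not cover arithmetic between entries at different universally quantified processes, or the count of processes sharing such a process's unbounded value. We do not claim that our fragment contains every formula handled in [2, 3].

Wies, Piskac and Kuncak [4] project Bernays–Schönfinkel–Ramsey formulae onto cardinality constraints on their unary predicates. This corresponds to Theorem 1 without arithmetic arrays and quorum atoms. Marić, Sprenger and Basin [14] reduce unbounded values to two values for a dedicated language of consensus algorithms. Their aim is to preserve the consensus properties, whereas ours is the exact projection onto given counters.

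The first search in Theorem 2 follows the method of Valk and Jantzen [7], in the general form described in [6]. The pullback used for anonymous formulae is the classical argument for logic without equality. The merging in Lemma 1 is the usual bin-packing estimate.

Bukh and Matoušek [9], building on work of Rosenthal, use homogeneous fast-growing sequences to decide whether a semialgebraic predicate holds along arbitrarily long sequences of reals. Proposition 2 follows that general idea for integer arrays with parameters. Invariant linear systems are studied in [11, 12], and invariant solutions over finite domains are obtained by Ramsey arguments in [13]. Our certificates are tools of the same kind, and we claim no new result on rational or real solvability.

Bergsträßer, Ganardi, Lin and Zetzsche [10] eliminate the Presburger quantifier that asserts an *infinite* clique. Counter abstraction needs arbitrarily large *finite* solutions, which is a different condition. As an example in [9] shows, the constraints $0<a(i)<a(j)\leq2a(i)$, for $i<j$, have integer solutions of every finite length but no infinite one.
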